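# A One-Integral Proof of the Optimality of OPAD Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle-based methods represent a discrete target distribution by a set of weighted states. Afshar, Francis and Cripps showed that, once the states are fixed, the Kullback–Leibler (KL) divergence from the target is uniquely minimized by weights proportional to the target, and that the minimum is the negative logarithm of the target mass of those states.

We prove this theorem by evaluating one elementary integral and reading off its sign. The lower bound, its attainment and the uniqueness of the minimizer all follow at once, for finite and countably infinite particle sets. The proof needs no auxiliary proposition, Jensen's inequality or induction. It is much shorter than the original proof. Against the best textbook argument the saving is small, since it compresses that argument and rests on the same scalar estimate.

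## 1 Introduction

Discrete models often have too many states to enumerate. Algorithms such as Markov Chain Monte Carlo (MCMC) therefore retain some of the states, called *particles*, and give each a weight. This raises a question that does not depend on how the particles were found:

*Which distribution on a given set of particles is closest to the target in KL divergence?*

The main theorem of Afshar et al. (2024) gives the answer:

*The only closest distribution is the target, restricted to the particles and renormalized.*

They call this distribution the *Optimal Particle-based Approximation of a Discrete Distribution* (OPAD). Their proof uses Jensen's inequality with its equality case, which they establish by induction on the number of particles. The induction covers finite sets, although the statement of the theorem also allows infinite ones.

These weights have appeared before. For finitely many particles, Saeedi et al. (2014, Section 3) derive them, along with the optimal value, using a Lagrange multiplier. Lücke (2016) uses them as truncated posteriors, and Balocchi et al. (2019, Proposition 1) optimize the weights and particles jointly. The value of the minimum is a classical identity for conditional distributions; see, for example, Csiszár (1984).

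The simplest earlier proof that we know is folklore. One conditions the target on the particle set and applies Gibbs' inequality, which says that a KL divergence is nonnegative and vanishes only between equal distributions. Gibbs' inequality is the case of the theorem in which every state is a particle, so its proof must be counted too. It is usually deduced from a separately proved bound, $\log r\le r-1$ (Yeung, 2008, Section 2.5).

We replace these stages by one calculation, built from two known devices. The first is to add terms with sum zero so that every summand becomes nonnegative. It goes back to Gibbs (1902, Chapter XI), and the resulting summand is that of the generalized I-divergence (Csiszár, 1991). The second is to write each summand as an integral whose sign is evident, as Alzer (1996) does for the inequality of arithmetic and geometric means.

## 2 Optimal Weights on a Fixed Set of Particles

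Let $\pi^*$ be a *target distribution* with countable support $\mathcal X$. Let $\pi=Z\pi^*$ be a *score function*, where $0<Z<\infty$. Fix a nonempty set of particles $S\subseteq\mathcal X$, finite or infinite, and write

$$m:=\pi^*(S)\in(0,1].$$

For a distribution $P$ with support $S$,

$$D_{\mathrm{KL}}(P\,\|\,\pi^*):=\sum_{x\in S}P(x)\log\frac{P(x)}{\pi^*(x)}.$$

Logarithms are natural, so that $\int_a^b dt/t=\log(b/a)$ for all $a,b>0$.

**Definition** (Afshar et al., 2024). The *OPAD of $\pi^*$ on $S$* is the distribution with support $S$ given by

$$Q(x):=\frac{\pi(x)}{\sum_{x'\in S}\pi(x')}=\frac{\pi^*(x)}{m},\qquad x\in S. \tag{1}$$

**Theorem 1 (Main Theorem).** *Let $P$ range over all distributions with support $S$.*

1. *The infimum of $D_{\mathrm{KL}}(P\,\|\,\pi^*)$ equals $-\log\pi^*(S)$.*
2. *A distribution $P$ attains the infimum exactly when $P=Q$.*

*Proof.* For $x\in S$, direct integration and (1) give

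$$\delta(x):=\int_{Q(x)}^{P(x)}\frac{P(x)-t}{t}\,dt
=P(x)\log\frac{P(x)}{\pi^*(x)}+\Big[P(x)\log m-P(x)+Q(x)\Big]. \tag{2}$$

Between the limits, the integrand has the sign of $P(x)-Q(x)$, which is also the direction of integration. Hence $\delta(x)>0$ unless $P(x)=Q(x)$, in which case $\delta(x)=0$.

Since $P$ and $Q$ each sum to 1, the bracketed terms are absolutely summable with sum $\log m$. Summing (2) over $S$ therefore gives

$$D_{\mathrm{KL}}(P\,\|\,\pi^*)=-\log m+\sum_{x\in S}\delta(x). \tag{3}$$

The last sum is zero for $P=Q$ and positive for every other $P$, which proves both claims. $\square$

No convergence assumption is needed when $S$ is infinite. By (2), the KL series is a nonnegative series minus an absolutely convergent one. It thus has a value in $(-\infty,+\infty]$ that is independent of the order of summation, and (3) also holds when that value is $+\infty$.

## 3 MCMC and OPAD

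Let $S$ be the set of states visited by a finite MCMC run, and let $P^{\mathrm{MC}}$ weight them by their visit frequencies. From now on, $Q_S$ denotes the OPAD on $S$. By (3), replacing $P^{\mathrm{MC}}$ with $Q_S$ lowers the divergence by exactly $\sum_{x\in S}\delta(x)$, evaluated at $P=P^{\mathrm{MC}}$.

### 3.1 OPAD+

The OPAD+ variant of Afshar et al. also retains the rejected proposals that lie in $\mathcal X$. This gives a particle set $T\supseteq S$. Theorem 1 and Corollary 1 below recover their comparison

$$D_{\mathrm{KL}}(P^{\mathrm{MC}}\,\|\,\pi^*)\;\ge\; D_{\mathrm{KL}}(Q_S\,\|\,\pi^*)\;\ge\; D_{\mathrm{KL}}(Q_T\,\|\,\pi^*).$$

The first inequality is strict unless $P^{\mathrm{MC}}=Q_S$, and the second is strict unless $T=S$.

**Corollary 1** (Afshar et al., 2024). *If $\emptyset\ne S\subsetneq T\subseteq\mathcal X$, then $D_{\mathrm{KL}}(Q_S\,\|\,\pi^*)>D_{\mathrm{KL}}(Q_T\,\|\,\pi^*)$.*

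*Proof.* By Theorem 1, the difference is $\log\big(\pi^*(T)/\pi^*(S)\big)$. This is positive because every state of $T\setminus S$ has positive target mass. $\square$

## 4 Comparison with Earlier Proofs

The table lists what each argument must establish along the way if it is to be self-contained.

| Argument | Intermediate results | Particle sets covered |
|---|---|---|
| Afshar et al. (2024) | Strict convexity of $-\log$; Jensen's inequality and its equality case, by induction | Finite |
| Saeedi et al. (2014) | Lagrange stationarity; also strict concavity, to obtain global optimality and uniqueness | Finite |
| Textbook argument | $\log r\le r-1$ and its equality case; Gibbs' inequality and its equality case; the conditioning identity | Countable |
| Section 2 | The value and sign of the integral (2) | Countable |

Relative to the first two arguments, Section 2 removes the general machinery and covers infinite particle sets. Relative to the third, it has no one-variable function to minimize and no equality case to carry from one statement to the next. Its only inequality is the comparison of a point of an interval with an endpoint.

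This last gain is modest. With $r=Q(x)/P(x)$, we have

$$\delta(x)=P(x)\,(r-1-\log r).$$

So the sign of (2) is the textbook scalar bound, proved in place, and (3) is a termwise form of the conditioning identity. If a simpler proof must use a different mechanism from the textbook one, ours falls short of that standard.

There appears to be little left to remove, because the scalar bound already follows from the two-particle case of the theorem. Given $0<a<1<b$, take $S=\mathcal X=\{1,2\}$ and

$$P=\Big(\frac{b-1}{b-a},\ \frac{1-a}{b-a}\Big),\qquad \pi^*=\big(aP(1),\ bP(2)\big).$$

Both are distributions, and the assertion $D_{\mathrm{KL}}(P\,\|\,\pi^*)\ge0$ rearranges to

$$\frac{\log b}{b-1}\le\frac{\log a}{a-1}.$$

Letting $a\uparrow1$ gives $\log b\le b-1$, and letting $b\downarrow1$ gives $\log a\le a-1$. Any proof of Theorem 1 therefore also yields $\delta\ge0$. This standard supporting-line calculation helps explain the overlap, although it is not a lower bound on the length of proofs.

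## 5 Conclusion

The KL divergence of a particle approximation is $-\log\pi^*(S)$ plus one integral for each particle. Each integral is positive unless that particle carries its OPAD weight, in which case it vanishes. This gives the minimum and its unique minimizer for every discrete target and every nonempty set of particles.

## References

Afshar, H. M., Francis, G., and Cripps, S. (2024). Optimal particle-based approximation of discrete distributions (OPAD). arXiv:2412.00545.

Alzer, H. (1996). A proof of the arithmetic mean–geometric mean inequality. *American Mathematical Monthly*, 103:585.

Balocchi, C., Deshpande, S. K., George, E. I., and Jensen, S. T. (2019). Crime in Philadelphia: Bayesian clustering with particle optimization. arXiv:1912.00111.

Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 12:768–793.

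Csiszár, I. (1991). Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. *Annals of Statistics*, 19:2032–2066.

Gibbs, J. W. (1902). *Elementary Principles in Statistical Mechanics*. Charles Scribner's Sons.

Lücke, J. (2016). Truncated variational expectation maximization. arXiv:1610.03113.

Saeedi, A., Kulkarni, T. D., Mansinghka, V. K., and Gershman, S. J. (2014). Variational particle approximations. arXiv:1402.5715.

Yeung, R. W. (2008). *Information Theory and Network Coding*. Springer.
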